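\documentclass[pre,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\zin}{z_{\mathrm{in}}}

\begin{document}

\title{Exact firing rate equations for quadratic integrate-and-fire neurons\\ with Cauchy inputs from a single substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clusella and Montbri\'o showed that Cauchy heterogeneity and Cauchy white noise enter the firing rate equations of quadratic integrate-and-fire neurons only through the sum of their half-widths. Here we give an elementary proof in their setting: the thermodynamic limit, with threshold and reset at infinity, and with Lorentzian initial voltages whose complex parameter extends analytically to a half-plane of input currents. The proof uses no kinetic equation and no ansatz for the evolving density. The neuron's dynamics preserves the upper half-plane, so averaging over any Cauchy variable amounts to replacing that variable by its pole. The firing rate equations are therefore the equation of a single neuron with a complex input current.
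\end{abstract}

\maketitle

\section{Introduction}

Inhibitory networks can sustain fast collective rhythms while their neurons fire rarely and irregularly. Clusella and Montbri\'o~\cite{CM} captured this regime with an exact firing rate model (FRM) for quadratic integrate-and-fire (QIF) neurons. They found that the FRM for Cauchy heterogeneity of half-width $\Delta$~\cite{MPR} remains valid under Cauchy white noise of half-width $\Gamma$, once $\Delta$ is replaced by $\Delta+\Gamma$.

Their derivation treats the two kinds of disorder separately. Noise is described by a fractional Fokker-Planck equation, which is solved with a Lorentzian ansatz. Heterogeneity is then removed by continuing the solution to complex currents, following Ott and Antonsen~\cite{OA}. The later derivation of Pietras, Cestnik, and Pikovsky~\cite{PCP}, which also covers non-Lorentzian states, has the same two stages, with the kinetic equation written for circular moments. Characteristic functions~\cite{GVT} shorten the verification of the ansatz, but also start from a kinetic equation.

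Other arguments rely on the invariance of Cauchy distributions under M\"obius maps and related holomorphic maps~\cite{Letac,McC}. Berry and Trujillo~\cite{BT} use it to explain the ansatz for noiseless neurons, and T\"onjes \emph{et al.}~\cite{TZCL} add the noise term to the noiseless theory heuristically. Closest to the present work is Tanaka's treatment of phase oscillators~\cite{Tanaka}, which alternates a M\"obius flow with Cauchy increments and then applies the Ott-Antonsen step to the heterogeneity (see also~\cite{TP}, and~\cite{GH} for ensembles of maps).

In this article we obtain the whole FRM from one rule, the replacement of a Cauchy variable by its pole, which goes back to Lloyd's model of disordered solids~\cite{Lloyd}. We apply it directly to the trajectory of one neuron, where it disposes of the initial voltage, the noise, and the heterogeneity together. The equations then appear without any calculation. Only bounded functions are averaged in this way, so no estimate at large complex currents is needed. The rest of the proof lets a time step tend to zero.

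\section{Populations of QIF neurons with Cauchy inputs}

Let $\HH=\{p\in\mathbb C:\im p\geq0\}$. We call a real random variable \emph{Lorentzian with pole} $p=y+ix\in\HH$ if its density is $\pi^{-1}x/[(V-y)^2+x^2]$. For $x=0$ this means that it equals $y$.

The neurons of Ref.~\cite{CM} obey
\begin{align}
\tau_m\dot V&=V^2+\eta+\xi(t)-\tau_mJs(t),\label{qif}\\
\tau_s\dot s&=-s+r,\label{syn}
\end{align}
where $\tau_m,\tau_s>0$ and $J$ is real. A neuron fires when $V$ reaches $+\infty$, and restarts from $-\infty$. The quenched current $\eta$ is Lorentzian with pole $\eta_*=\overline\eta+i\Delta$. The integrated noise $L(t)=\int_0^t\xi$ is a Cauchy process, independent of $(\eta,V(0))$. That is, its paths are right-continuous with left limits, its increments are independent, and $L(t+h)-L(t)$ is Lorentzian with pole $i\Gamma h$.

As in Ref.~\cite{CM}, we work directly in the thermodynamic limit, and do not study the convergence of finite networks. Thus $s$ is deterministic, and population averages are expectations $\E$ over one neuron. If $n(t)$ counts the spikes of that neuron in $(0,t]$, the mean firing rate is $r=\dd\,\E n/\dd t$. The mean membrane potential $v$ is the principal value of $\E V$.

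We also use the initial states of that theory. Given $\eta$, the voltage $V(0)$ is Lorentzian with pole $\zin(\eta)$, where $\zin:\HH\to\HH$ is continuous, and holomorphic in the interior. A constant $\zin$ is the simplest example. We assume $\Delta+\Gamma+\im\zin(\eta_*)>0$, which only excludes identical, noiseless neurons that all start at the same voltage.

\section{Derivation of the firing rate model}

We prove the following statement, and impose Eq.~\eqref{syn} at the end.

\medskip\noindent\textbf{Theorem.} \emph{Under the assumptions above, let $s$ in Eq.~\eqref{qif} be any continuous function on $[0,T]$. Then the solution of}
\begin{equation}\label{ric}
\tau_m\dot z=z^2+\overline\eta+i(\Delta+\Gamma)-\tau_mJs(t),\qquad z(0)=\zin(\eta_*),
\end{equation}
\emph{exists on $[0,T]$, the voltage $V(t)$ is Lorentzian with pole $z(t)$, and $r(t)=\im z(t)/(\pi\tau_m)$.}
\medskip

In the proof we measure time in units of $\tau_m$. This leaves $\Gamma$ unchanged, since $L(\tau_mt)/\tau_m$ has the same law as $L(t)$. With $I=-\tau_mJs$, Eq.~\eqref{qif} reads
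\begin{equation}\label{X}
\dd V=V^2\dd t+\dd X,\qquad X(t)=\eta t+\int_0^tI\,\dd t'+L(t).
\end{equation}

\subsection{Replacing each Cauchy variable by its pole}

Let $Y$ be Lorentzian with pole $p$, and let $F$ be bounded and continuous on $\HH$ and holomorphic in its interior. Then
\begin{equation}\label{rule}
\E F(Y)=F(p).
\end{equation}
This is trivial for real $p$. Otherwise it is the residue theorem, since a semicircle of radius $R$ contributes $O(1/R)$.

Fix $t>0$, divide $[0,t]$ into $m$ steps of length $h=t/m$, and deliver the input of each step as one kick at its end. Between kicks $\dot V=V^2$, so the voltages just after the kicks satisfy
\begin{equation}\label{map}
V_{k+1}=\frac{V_k}{1-hV_k}+h(\eta+I_k+\xi_k),\qquad V_0=V(0).
\end{equation}
Here $I_k$ and $\xi_k$ are the time averages of $I$ and $\xi$ over the step. The $\xi_k$ are independent and Lorentzian with pole $i\Gamma$.

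Now let $V_0$, $\eta$, and the $\xi_j$ range over $\HH$. The M\"obius map $V\mapsto V/(1-hV)$ preserves $\HH\cup\{\infty\}$, and so does the addition of an element of $\HH$. Both operations are holomorphic on the Riemann sphere. Hence, for fixed $\zeta$ with $\im\zeta<0$, the function $1/(V_k-\zeta)$ is continuous, holomorphic in each variable, and bounded by $1/|\im\zeta|$.

We may therefore average it with Eq.~\eqref{rule}, one variable at a time. First $V_0$ becomes $\zin(\eta)$, then each $\xi_j$ becomes $i\Gamma$, and finally $\eta$ becomes $\eta_*$ wherever it occurs. This gives
\begin{equation}\label{key}
\E\frac1{V_k-\zeta}=\frac1{z_k-\zeta},
\end{equation}
where $z_k$ is the result of making these substitutions in Eq.~\eqref{map}:
\begin{equation}\label{zmap}
z_{k+1}=\frac{z_k}{1-hz_k}+h\left[\overline\eta+I_k+i(\Delta+\Gamma)\right],\qquad z_0=\zin(\eta_*).
\end{equation}
The left side of Eq.~\eqref{key} is the Stieltjes transform of the law of $V_k$, and it determines that law. By Eq.~\eqref{rule}, the right side is the transform of a Lorentzian. Thus $V_k$ is Lorentzian with pole $z_k$ whenever $z_k$ is finite. Equation~\eqref{zmap} is already the FRM in discrete time.

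\subsection{Membrane potentials in continuous time}

We let $h\to0$ on both sides of Eq.~\eqref{key}, starting with the right side. Equation~\eqref{ric} is solved by $z=-\dot u/u$, where $\ddot u=-(\eta_*+I+i\Gamma)u$, $u(0)=1$, and $\dot u(0)=-z(0)$. Differentiation shows that
\[
\im(-\dot u\,\overline u)=\im z(0)+(\Delta+\Gamma)\int_0^t|u|^2\dd t'>0\qquad(t>0).
\]
So $u$ never vanishes, and $z$ exists and stays in $\HH$. Since $z/(1-hz)=z+hz^2+O(h^2)$ on bounded sets, Eq.~\eqref{zmap} approximates Eq.~\eqref{ric} with error $O(h^2)$ per step. As for Euler's method, it follows that $z_k=z(kh)+O(h)$ uniformly in $k\leq m$. In particular, the $z_k$ are finite for small $h$.

For the left side we use the Pr\"ufer angle familiar from singular Sturm-Liouville problems~\cite{SS}. Setting $V=X+\tan\theta$, with $\theta(0)=\arctan V(0)$, turns Eq.~\eqref{X} and its resetting rule into
\begin{equation}\label{theta}
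\dot\theta=(\sin\theta+X\cos\theta)^2,\qquad n=\lfloor\theta/\pi+1/2\rfloor .
\end{equation}
For each realization, $X$ is bounded on $[0,t]$, so this is an ordinary differential equation that is Lipschitz in $\theta$ and $X$. The kicked neuron is the solution $\theta_h$ with $X(t')$ replaced by $X_h(t')=X(h\lfloor t'/h\rfloor)$. As $X$ has at most countably many discontinuities, Gronwall's inequality gives
\begin{equation}\label{conv}
|\theta_h(t)-\theta(t)|\leq C\int_0^t|X_h-X|\,\dd t'\longrightarrow0,
\end{equation}
with $C$ depending only on $t$ and $\sup|X|$. Since $X_h(t)=X(t)$, we have $V_m\to V(t)$ on the circle $\mathbb R\cup\{\infty\}$. Bounded convergence in Eq.~\eqref{key} yields $\E[1/(V(t)-\zeta)]=1/(z(t)-\zeta)$. Hence $V(t)$ is Lorentzian with pole $z(t)$, for every $t$.

\subsection{Mean firing rate}

The rate can now be read from the tail of the voltage distribution, as in Rice's formula~\cite{CT}. A Lorentzian $Y$ with pole $y+ix$ satisfies, as $h\to0$,
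\begin{equation}\label{tail}
\Prob\{Y\geq h^{-1}+K\}=\frac1\pi\arctan\frac{x}{h^{-1}+K-y}=\frac{hx}{\pi}+O(h^{3/2}),
\end{equation}
uniformly for bounded poles and $0\leq K\leq h^{-1/2}$.

The kicked neuron fires once in $(kh,kh+h]$ if $V_k\geq1/h$, and otherwise does not fire. By Eq.~\eqref{conv}, its total spike count tends to $n(t)$ whenever $V(t)\neq\infty$, hence almost surely. Summing Eq.~\eqref{tail} over the steps, with $K=0$, and using Fatou's lemma, we find
\begin{equation}\label{count}
\E n(t)\leq\frac1\pi\int_0^t\im z\,\dd t'.
\end{equation}

For the reverse inequality take $K=h^{-1/2}$. The original neuron must fire in $(kh,kh+h]$ if $V(kh)\geq h^{-1}+K$ and $X\geq X(kh)-K$ throughout that step. Otherwise we would have $V(t')\geq U(t'):=h^{-1}+\int_{kh}^{t'}V^2$ on the whole step. Then $\dot U\geq U^2$, and the positive quantity $1/U$ would fall from $h$ to zero within time $h$.

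The condition on $X$ fails only if $h(|\eta|+\max|I|)>K/2$, or if $L$ moves more than $K/2$ away from $L(kh)$ during the step. Both events have probability $O(h/K)=O(h^{3/2})$. For the second one we use L\'evy's inequality for symmetric independent increments, $\Prob\{\sup_{[0,h]}|L|>a\}\leq2\Prob\{|L(h)|>a\}$. By Eq.~\eqref{tail}, the neuron therefore fires during the step with probability at least $h\im z(kh)/\pi-O(h^{3/2})$. Summing over the $t/h$ steps and letting $h\to0$ shows that Eq.~\eqref{count} is an equality. Differentiating it and restoring $\tau_m$ completes the proof of the theorem.

\medskip
The principal value mean of a Lorentzian is the real part of its pole, so the theorem says that $z=v+i\pi\tau_mr$. The imaginary and real parts of Eq.~\eqref{ric} are then
\begin{equation}\label{frm}
\begin{aligned}
\tau_m\dot r&=\frac{\Delta+\Gamma}{\pi\tau_m}+2rv,\\
\tau_m\dot v&=v^2+\overline\eta-(\pi\tau_mr)^2-\tau_mJs .
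\end{aligned}
\end{equation}
Since $s$ was arbitrary, these equations hold in particular when $s$ obeys Eq.~\eqref{syn}. Conversely, take a solution of Eqs.~(\ref{syn},\ref{frm}) with $v(0)+i\pi\tau_mr(0)=\zin(\eta_*)$. By the theorem, neurons driven by its component $s$ fire at exactly the rate $r$, so they form a self-consistent population. This is the exact FRM of Ref.~\cite{CM}.

\section{Conclusions}

For the Lorentzian initial states considered here, the FRM of an infinite QIF population is the single-neuron equation~\eqref{qif} evaluated at $\eta=\overline\eta+i\Delta$ and $\xi=i\Gamma$. This also explains why heterogeneity and noise are interchangeable. In Eq.~\eqref{map}, heterogeneity uses the same Cauchy variable at every step, whereas noise uses a new one each time. The distinction matters for individual spike trains, but it disappears when every variable is replaced by its pole.

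\appendix
\section{Relation to the fractional Fokker-Planck equation}

This appendix is not needed for the proof. It recovers the intermediate results of Ref.~\cite{CM}, in time units of $\tau_m$. Fix a real $\eta$ with $\Gamma+\im\zin(\eta)>0$. By the theorem with $\Delta=0$, the neurons with this current have, for $t>0$, the density
\[
P=\frac1\pi\im\frac1{V-z},\qquad \dot z=z^2+\eta+I+i\Gamma,\qquad z=y+ix .
\]
The Riesz derivative $\partial/\partial|V|$ multiplies the Fourier transform $e^{iky-|k|x}$ of $P$ by $-|k|$, so it acts on $P$ as $\partial/\partial x$. The right side of the fractional Fokker-Planck equation, $-\partial_V[(V^2+\eta+I)P]+\Gamma\,\partial P/\partial|V|$, is therefore $-\partial_V\Phi$, with flux
\[
\Phi=\frac1\pi\im\frac{V^2+\eta+I+i\Gamma}{V-z}=\frac x\pi+\frac1\pi\im\frac{\dot z}{V-z}.
\]
The last expression shows that $-\partial_V\Phi=\partial_tP$, so $P$ solves that equation. It also shows that the flux at infinity is $x/\pi$, the rate obtained above by counting spikes.

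\end{document}
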